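# Sequential Prediction with Student's *t*-distribution: A Finite Mean Is Necessary and Sufficient for Strong Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid criterion of Määttä and Roos selects covariates in linear regression by scoring sequential least squares predictions with a Student's $t$-distribution. Its existing guarantee assumes a finite noise variance and says that it agrees with Predictive Least Squares (PLS) with probability tending to one. We determine exactly which noise distributions the hybrid tolerates. For independently sampled covariates and models with an intercept, it is strongly consistent if and only if the noise has a finite mean. No symmetry or regularity of the tails is required. PLS, in contrast, is inconsistent as soon as a moment of order below two is infinite, and the BIC and SNLS criteria also need more than a finite mean for strong consistency. For the fixed designs of the original theorem, we prove almost sure agreement with PLS, uniformly in the scale parameter, and show that the order of the moment assumption cannot be lowered. We also settle the open question of consistency when the scale is optimized.

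## Introduction

A regression model can be judged by how well it predicts each response from the earlier ones (Dawid 1984; Rissanen 1986). This article asks how heavy the tails of the noise may be before such a comparison stops finding the right covariates.

We consider the linear model

$$y_t=z_t\beta+\varepsilon_t, \tag{1}$$

where $z_t\in\mathbb R^q$ is a row vector and the $\varepsilon_t$ are independent copies of a non-constant random variable $\varepsilon$. For $\gamma\subseteq\{1,\dots,q\}$, let $\mathbb R^\gamma$ be the space of vectors supported on $\gamma$. Let $\widehat\beta^{(\gamma)}_n\in\mathbb R^\gamma$ be the least squares estimate from the first $n$ samples, taken with minimum norm if it is not unique. A criterion is *consistent* if the true subset $\gamma^*$ minimizes it with probability tending to one. It is *strongly consistent* if, almost surely, $\gamma^*$ is its unique minimizer for all large $n$.

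For a fixed starting index $m$, the PLS criterion (Rissanen 1986) is

$$\mathrm{PLS}_n(\gamma):=\sum_{t=m+1}^n e_{t,\gamma}^2,\qquad e_{t,\gamma}:=y_t-z_t\widehat\beta^{(\gamma)}_{t-1}. \tag{2}$$

Wei (1992) proved its strong consistency for noise with more than two moments, and Lai and Lee (1997) extended the theory to general stochastic regression models. The Sequentially Normalized Least Squares (SNLS) criterion of Rissanen, Roos, and Myllymäki (2010) was proved consistent under four moments by Määttä, Schmidt, and Roos (2016). The closest work to ours is that of Määttä and Roos (2016), who introduced a hybrid of PLS and SNLS. Their main result (Theorem 2) states that, for finite variance, the hybrid and PLS select the same subset with probability tending to one. Their evidence that the hybrid is more robust comes from simulations.

Heavier tails have been studied for batch criteria. Knight (1989) proved consistency of AIC for autoregressions with innovations attracted to a stable law, and Machado (1993) replaced least squares by M-estimation. We know of no earlier consistency theorem for PLS or the hybrid with infinite variance.

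We first recall the criteria and strengthen the theorem of Määttä and Roos in its own setting. We then give our main result, a necessary and sufficient condition on the noise, and show that PLS, SNLS and BIC all require strictly more. We close with open problems. All proofs are in the appendix.

## The Criteria

### BIC and SNLS

Let $G_n=\sum_{t\le n}z_t^{\mathrm T}z_t$. A subscript $\gamma$ restricts a vector or matrix to the coordinates in $\gamma$. Write $d_{t,\gamma}=z_{t,\gamma}G_{t,\gamma}^{-1}z_{t,\gamma}^{\mathrm T}$, and let $\mathrm{RSS}_n(\gamma)$ be the residual sum of squares. Up to terms that do not depend on $\gamma$, BIC (Schwarz 1978) and SNLS are

$$\mathrm{BIC}_n(\gamma)=n\log \mathrm{RSS}_n(\gamma)+|\gamma|\log n, \tag{3}$$

$$\mathrm{SNLS}_n(\gamma)=\frac{n-m}{2}\log\sum_{t=m+1}^n(1-d_{t,\gamma})^2e_{t,\gamma}^2+\log\det G_{n,\gamma}+c_\gamma. \tag{4}$$

The term $c_\gamma$ depends only on the first $m+1$ samples (Määttä and Roos 2016, eq. 11). When discussing SNLS, we assume that it is well defined.

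### The Hybrid

The hybrid is the negative log-likelihood of a sequence of $t$-densities with location $z_t\widehat\beta^{(\gamma)}_{t-1}$, a fixed scale $\lambda>0$, and $\nu_t=t-m-1$ degrees of freedom. Up to a function of $n$ and $m$,

$$\mathrm{Hybrid}_n(\gamma;\lambda)=\frac{n-m-1}{2}\log\lambda^2+\frac{H_n(\gamma)}{2\lambda^2}, \tag{5}$$

where

$$H_n(\gamma):=\sum_{t=m+2}^n\rho_t(e_{t,\gamma}),\qquad \rho_t(x):=(\nu_t+1)\lambda^2\log\Big(1+\frac{x^2}{\nu_t\lambda^2}\Big). \tag{6}$$

Selection depends only on the gaps $D_n(\gamma):=H_n(\gamma)-H_n(\gamma^*)$. The corresponding gaps for PLS are $P_n(\gamma):=\mathrm{PLS}_n(\gamma)-\mathrm{PLS}_n(\gamma^*)$.

## The Hybrid Criterion with Finite Variance

Määttä and Roos work with a fixed design satisfying

$$\sup_t|z_t|<\infty,\qquad G_n/n\to\Lambda\ \text{ positive definite}. \tag{7}$$

The candidates are the non-empty subsets, and $\gamma^*$ is the support of $\beta\neq0$.

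Their proof compares $H_n(\gamma)$ with $\mathrm{PLS}_n(\gamma)$ through the limit of their ratio. This leaves an error of size $o(n)$, whereas nested correct models are separated only by a multiple of $\log n$. The following theorem supplies the precision needed and gives a stronger conclusion.

**Theorem 1.** *Assume* (7), $\mathrm E\varepsilon=0$ *and* $\mathrm E\varepsilon^2=\sigma^2<\infty$*, and let* $\lambda_0>0$*. Almost surely, every* $\gamma\supseteq\gamma^*$ *satisfies*

$$P_n(\gamma)=(|\gamma|-|\gamma^*|)\sigma^2\log n+o(\log n),\qquad \sup_{\lambda\ge\lambda_0}|D_n(\gamma)-P_n(\gamma)|=O(\log\log n). \tag{8}$$

*Moreover, almost surely, for all large* $n$ *the subset* $\gamma^*$ *is the unique minimizer of PLS, of the hybrid for all* $\lambda\ge\lambda_0$ *simultaneously, and of* $\inf_{\lambda>0}\mathrm{Hybrid}_n(\gamma;\lambda)$.

Under a stronger moment assumption, the first expansion is due to Wei (1992). The last assertion answers the question of Määttä and Roos about optimizing the scale.

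## The Hybrid Criterion with Infinite Variance

### The Exact Condition

We now assume a sampled design:

$$z_t\ \text{i.i.d. and independent of the noise},\quad \mathrm E|z_1|^4<\infty,\quad \Lambda:=\mathrm E[z_1^{\mathrm T}z_1]\ \text{positive definite}. \tag{9}$$

We also include an intercept in every model:

$$z_{t,1}=1,\quad\text{the candidates are all }\gamma\ni1,\quad \gamma^*=\{1\}\cup\{j:\beta_j\ne0\}. \tag{10}$$

These conditions cover the Gaussian designs in the experiments of Määttä and Roos. The covariates may be discrete or unbounded. Write $\|v\|^2=v^{\mathrm T}\Lambda v$, and define the accumulated squared distance between two predictors by

$$A_n(\gamma):=\sum_{t=m+2}^n\big\|\widehat\beta^{(\gamma)}_{t-1}-\widehat\beta^{(\gamma^*)}_{t-1}\big\|^2 . \tag{11}$$

**Theorem 2.** *Assume* (9) *and* (10) *with* $q\ge2$*, and fix any* $\lambda>0$*. The hybrid is strongly consistent for every* $\beta\in\mathbb R^q$ *if and only if* $\mathrm E|\varepsilon|<\infty$.

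*When this holds,* $D_n(\gamma)/n$ *tends almost surely to a positive constant for* $\gamma\not\supseteq\gamma^*$*. For* $\gamma\supsetneq\gamma^*$*, almost surely,*

$$\frac{D_n(\gamma)}{A_n(\gamma)}\to1\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{A_n(\gamma)}{\log n}>0 .$$

By Fubini's theorem, the positive statements also hold for almost every realization of the design, regarded as fixed.

The result may be surprising, since $\rho_t(x)\to x^2$ for every $x$. The explanation is that the slope of $\rho_t$ is at most of order $\sqrt t$. An outlier is therefore clipped when it is scored. It still enters the least squares fit in full, and there it does more harm to a model with superfluous covariates. We show that this harm eventually exceeds the fluctuations of the clipped scores for every integrable noise distribution.

### Comparison with the Other Criteria

**Theorem 3.** *Assume* (9), (10) *and* $\mathrm E|\varepsilon|<\infty$.

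*(a) If* $\mathrm E|\varepsilon|^p=\infty$ *for some* $p<2$ *and* $|\gamma^*|<q$*, then PLS is not consistent. In particular, the probability that PLS and the hybrid agree does not tend to one.*

*(b) If* $\mathrm E\big[|\varepsilon|\sqrt{\log(2+|\varepsilon|)}\big]=\infty$ *and* $|\gamma^*|\ge2$*, then almost surely BIC and SNLS each select a wrong subset infinitely often.*

For example, let the noise have a $t$-distribution with $\alpha$ degrees of freedom. The hybrid is strongly consistent for all $\beta$ exactly when $\alpha>1$, while PLS is inconsistent for $1<\alpha<2$. If the noise density is proportional to $(1+x^2)^{-1}\log^{-3/2}(2+|x|)$, the hybrid is the only one of the four criteria that is strongly consistent for all $\beta$.

Our last theorem shows that Theorem 2 needs more structure than (7) provides. Under (7) alone, the exponent two in Theorem 1 is optimal.

**Theorem 4.** *For every* $p<2$ *and* $\lambda>0$*, there are a fixed design satisfying* (7)*, a vector* $\beta\ne0$*, and noise with* $\mathrm E\varepsilon=0$ *and* $\mathrm E|\varepsilon|^p<\infty$ *for which the hybrid is not consistent.*

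## Discussion and Open Problems

The robustness that Määttä and Roos observed in small samples has an asymptotic counterpart. With finite variance, the hybrid and PLS eventually make the same choice. With sampled covariates and an intercept, the hybrid remains strongly consistent down to a finite mean, and no further.

Several questions remain. Theorem 2 characterizes strong consistency, and we do not know whether consistency in probability is equivalent to $x\Pr[|\varepsilon|>x]\to0$. It would be useful to have a checkable condition on a fixed design that can replace (9). The optimized scale is covered here only for finite variance.

## Appendix: Proofs of Theorems

The letters $c$ and $C$ denote positive non-random constants that may change between occurrences. Statements with $O$ and $o$ hold almost surely, and those with $O_P$ and $o_P$ hold in probability. We write $\mathrm E_t$ for expectation given the $\sigma$-field $\mathcal F_t$ of the first $t$ samples. Let $\beta^{(\gamma)}$ be the projection of $\beta$ on $\mathbb R^\gamma$ in the norm $\|\cdot\|$, and put $\kappa_\gamma=\|\beta^{(\gamma)}-\beta\|^2$. For a candidate $\gamma$, we have $\kappa_\gamma>0$ exactly when $\gamma\not\supseteq\gamma^*$.

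Besides the classical limit theorems, we use four published tools. In the first three, $X_t$ are martingale differences with finite conditional variances $s_t$, and $M_n=\sum_{t\le n}X_t$.

- **Chow's strong law** (Hall and Heyde 1980, Section 2.7). If $N_t>0$ is predictable and nondecreasing, then $M_n=o(N_n)$ on the event $\{N_n\to\infty,\ \sum s_t/N_t^2<\infty\}$. Also, $M_n=o(\sum_{t\le n}s_t)+O(1)$.
- **The Burkholder–Rosenthal inequality** (Hall and Heyde 1980, Theorem 2.11). $\mathrm E\sup_nM_n^4\le C\,\mathrm E(\sum s_t)^2+C\sum \mathrm EX_t^4$.
- **The inequality of Dubins and Savage (1965).** For $a,b>0$, $\Pr[\exists n:M_n\ge a+b\sum_{t\le n}s_t]\le1/(1+ab)$.
- **The inequality of Esseen (1968).** For i.i.d. real $\xi_i$ and $y>0$,
$$\sup_a\Pr\big[(\xi_1+\dots+\xi_n-a)^2\le y\big]\le C\Big(\frac ny\,\mathrm E\min\{(\xi_1-\xi_2)^2,y\}\Big)^{-1/2}.$$

With $s=x^2/(\nu_t\lambda^2)$, we have $\rho_t'(x)=2(1+1/\nu_t)x/(1+s)$ and $\rho_t''(x)=2(1+1/\nu_t)(1-s)/(1+s)^2$. Hence

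$$|\rho_t'(x)|\le C\min\{|x|,\sqrt t\},\qquad|\rho_t''(x)|\le4,\qquad|\rho_t''(x)-2|\le C\min\Big\{1,\frac{1+x^2}t\Big\}. \tag{12}$$

The last bound is uniform in $\lambda\ge\lambda_0$.

Once $G_{t-1,\gamma}$ is invertible, the recursive least squares identities (see Wei 1992) give $1-d_{t,\gamma}=\det G_{t-1,\gamma}/\det G_{t,\gamma}$ and $\mathrm{RSS}_t(\gamma)-\mathrm{RSS}_{t-1}(\gamma)=(1-d_{t,\gamma})e_{t,\gamma}^2$. Summing over such $t$,

$$\mathrm{PLS}_n(\gamma)=\mathrm{RSS}_n(\gamma)+\sum_{t\le n}d_{t,\gamma}e_{t,\gamma}^2+O(1). \tag{13}$$

*Proof of Theorem 1.* For bounded constants $c_t$,

$$\sum_{t\le n}c_t\varepsilon_t=O(\sqrt n\log\log n),\qquad\sum_{t\le n}c_t(\varepsilon_t^2-\sigma^2)=o(n). \tag{14}$$

To see this, replace $\varepsilon_t$ by $\varepsilon_t1\{\varepsilon_t^2\le t\}$. This changes finitely many terms, and it changes the expectations of the two sums by $O(\sqrt n)$ and $o(n)$. The first claim then follows from Bernstein's maximal inequality and the Borel–Cantelli lemma along $n=2^i$. The second follows from Kolmogorov's criterion, because $\sum_tt^{-2}\mathrm E[\varepsilon^4;\varepsilon^2\le t]<\infty$. In particular, $\widehat\beta^{(\gamma)}_n\to\beta^{(\gamma)}$ for every $\gamma$.

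Let $\gamma\supseteq\gamma^*$. By (14),

$$e_{t,\gamma}-\varepsilon_t=O(t^{-1/2}\log\log t),\qquad \mathrm{RSS}_n(\gamma)=\sum_{t\le n}\varepsilon_t^2+O((\log\log n)^2).$$

Since $d_{t,\gamma}=O(1/t)$, the determinant identity gives $\sum_{t\le n}d_{t,\gamma}=|\gamma|\log n+O(1)$. Using (14) with $c_t=td_{t,\gamma}$ and summing by parts gives $\sum_{t\le n}d_{t,\gamma}(\varepsilon_t^2-\sigma^2)=o(\log n)$. Also $\sum_td_{t,\gamma}|e_{t,\gamma}^2-\varepsilon_t^2|<\infty$. Thus (13) yields the first part of (8).

Put $g_t(x)=\rho_t(x)-x^2$. By (12), $|g_t'(x)|\le C(1+|x|^3)/t$. Hence, uniformly in $\lambda\ge\lambda_0$,

$$|g_t(e_{t,\gamma})-g_t(\varepsilon_t)|=O\big(t^{-3/2}(1+|\varepsilon_t|^3)\log\log t\big).$$

The series $\sum t^{-3/2}|\varepsilon_t|^3$ converges, because $\sum_tt^{-3/2}\mathrm E[|\varepsilon|^3;\varepsilon^2\le t]\le C\sigma^2$. Applying this to both $\gamma$ and $\gamma^*$ gives the second part of (8).

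For arbitrary $\gamma$, we have $e_{t,\gamma}=\varepsilon_t-z_t(\beta^{(\gamma)}-\beta)+o(1)$. Therefore $\mathrm{PLS}_n(\gamma)/n\to\sigma^2+\kappa_\gamma$ and $e_{t,\gamma}^2=o(t)$. By (12), $H_n(\gamma)/n$ has the same limit, uniformly in $\lambda\ge\lambda_0$. Together with (8), this proves the claims about PLS and about all $\lambda\ge\lambda_0$.

Finally, (5) is convex in $\log\lambda^2$. For fixed $\lambda$, its derivative in that variable is

$$\frac12\sum_{t=m+2}^n\Big(1-\frac{(\nu_t+1)e_{t,\gamma}^2}{\nu_t\lambda^2+e_{t,\gamma}^2}\Big)=\frac n2\Big(1-\frac{\sigma^2+\kappa_\gamma}{\lambda^2}+o(1)\Big).$$

For large $n$, the optimal scale for each $\gamma$ therefore exists and satisfies $\lambda^2\ge\sigma^2/2$. If $\gamma\ne\gamma^*$, the uniform result shows that $\gamma^*$ has a strictly smaller score at that same scale. □

The remaining proofs rest on three lemmas. Define the truncated second moment

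$$V(y):=\mathrm E\min\{\varepsilon^2,y\}.$$

It is nondecreasing, with $0<V(y)\le y$ and $V(2y)\le2V(y)$. If $\mathrm E|\varepsilon|<\infty$, then $V(y)\le C\sqrt y$.

**Lemma 5.** *Let* $W_t=\xi_1+\dots+\xi_t$*, where* $\xi_t$ *is a fixed vector-valued function of the i.i.d. pair* $(z_t,\varepsilon_t)$*. Put* $B_n=\sum_{t<n}|W_t|^2/t^2$.

*(a) If* $\mathrm E\xi_1=0$ *and* $\mathrm E|\xi_1|^2<\infty$*, then* $B_n=O(\log n)$.

*(b) For every stopping time* $\tau\ge1$*, on* $\{\tau<\infty\}$,
$$\Pr\big[B_{2\tau}-B_\tau\ge2^{-11}|W_\tau|^2/\tau\ \big|\ \mathcal F_\tau\big]\ge1/32 .$$

*(c) Suppose that* $\xi_t=x_t\varepsilon_t$ *is non-constant, with* $x_t$ *independent of* $\varepsilon_t$*. Then, almost surely, for all large* $n$,
$$B_n\ge c\log n\qquad\text{and}\qquad V(n)\le CB_n/\log B_n .$$

*Proof.* *(a)* We may assume that $\xi_t$ is scalar. Summing the increments of $W_t^2/t$ gives

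$$\sum_{t=2}^n\frac{W_{t-1}^2}{t(t-1)}+\frac{W_n^2}n=\sum_{t=1}^n\frac{\xi_t^2}t+2\sum_{t=2}^n\frac{W_{t-1}\xi_t}t .$$

The left side is at least $B_n/2$. The first sum on the right is $O(\log n)$ by the strong law and summation by parts. The second is $o(B_n)+O(1)$ by Chow's strong law.

*(b)* Condition on $\mathcal F_\tau$, and write $n=\tau$, $a=W_n$ and $W_i'=W_{n+i}-a$. Call $i$ *good* if $\Pr[|a+W_i'|\ge|a|/4]\ge1/4$. If $i$ is not good, then with probability above $9/16$ both independent halves of $W_{2i}'$ lie within $|a|/4$ of $-a$. In that case $|a+W_{2i}'|\ge|a|/2$, so $2i$ is good.

It follows that at least $n/4$ of the indices $0\le i<n$ are good. The number of these $i<n$ with $|W_{n+i}|\ge|a|/4$ has mean at least $n/16$, so it is at least $n/32$ with probability at least $1/32$. Each such index contributes at least $|a|^2/(64n^2)$ to $B_{2n}-B_n$.

*(c)* Passing to a non-constant coordinate, assume that $\xi_t$ is scalar, and let $u$ be a median of it. Put $\widetilde V(y)=\mathrm E\min\{(\xi_1-\xi_2)^2,y\}$. For $y\ge1$, the weak symmetrization inequality gives

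$$\mathrm E\min\{x_1^2,1\}\,V(y)\le \mathrm E\min\{\xi_1^2,y\}\le4\widetilde V(y)+2u^2\le C\widetilde V(y).$$

By Esseen's inequality, there is thus a $c_0>0$ with the following property. If $N\ge2$ is a power of two and $1\le y\le c_0NV(y)$, then $\Pr[W_t^2>y\mid\mathcal F_N]\ge1/2$ for $3N/2\le t<2N$. With conditional probability at least $1/3$, at least a quarter of these $t$ have $W_t^2>y$. Hence

$$\Pr\big[B_{2N}-B_N\ge y/(32N)\ \big|\ \mathcal F_N\big]\ge1/3 . \tag{15}$$

By comparison with a binomial distribution, this event occurs for at least a quarter of any $k$ consecutive dyadic blocks, except with probability $e^{-ck}$. Taking $y=c_0NV(1)$ and applying the Borel–Cantelli lemma gives $B_n\ge c\log n$ eventually. If $V$ is bounded, the proof is complete.

Otherwise, let $n_j=\min\{n:V(n)\ge2^j\}$, so that $n_j\ge2^j$. The interval $[2^{-j/2}n_j,n_j]$ contains at least $j/2-2$ dyadic blocks. For each of them take $y=c_0N2^j$. For large $j$ we have $y\ge n_j$, so $V(y)\ge2^j$ and (15) applies. Thus $B_{n_j}\ge cj2^j$ except with probability $e^{-cj}$, and hence almost surely for all large $j$. For $n_j\le n<n_{j+1}$, this gives $V(n)<2^{j+1}\le CB_n/\log B_n$. □

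The next lemma contains the main work. It does not assume an intercept. Put $\mu=\mathrm Ez_1$, $b_t=\mathrm E\rho_t'(\varepsilon)$ and

$$a_t=\widehat\beta^{(\gamma^*)}_{t-1}-\beta,\qquad v_t=\widehat\beta^{(\gamma)}_{t-1}-\widehat\beta^{(\gamma^*)}_{t-1},\qquad h_t=|a_t|+|v_t| .$$

We drop the argument $\gamma$ from $D_n$ and $A_n$. Note that $a_t$, $v_t$ and $A_t$ are predictable.

**Lemma 6.** *Assume* (9), $\mathrm E\varepsilon=0$ *and* $\beta\in\mathbb R^{\gamma^*}$*. Then* $D_n/n\to\kappa_\gamma$ *for every* $\gamma$*. If* $\gamma\supsetneq\gamma^*$*, then* $A_n\ge c\log n$ *eventually, and*

$$D_n=(1+o(1))A_n-\sum_{t=m+2}^nb_t\,\mu v_t . \tag{16}$$

*Proof.* *Step 1: expansion.* By the strong law, $a_t\to0$ and $v_t\to\beta^{(\gamma)}-\beta$. Taylor's formula gives

$$D_t-D_{t-1}=-\zeta_tv_t-b_t\mu v_t+Y_t,$$

where

$$\zeta_t=\rho_t'(\varepsilon_t)z_t-b_t\mu,\qquad Y_t=\int_{z_ta_t}^{z_t(a_t+v_t)}\!\!\int_0^y\rho_t''(\varepsilon_t-s)\,ds\,dy .$$

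The $\zeta_t$ are independent and centered. By (12),

$$\mathrm E|\zeta_t|^2\le CV(t),\qquad \mathrm E|\zeta_t|^4\le CtV(t). \tag{17}$$

Also $|Y_t|\le C|z_t|^2h_t|v_t|$. Replacing $\rho_t''$ by $2$ changes $Y_t$ by at most

$$C|z_t|^2h_t|v_t|\,\big(1+\min\{\varepsilon_t^2,t\}+|z_t|^2h_t^2\big)/t .$$

Since $V(t)\le C\sqrt t$ and $h_t=O(1)$, we obtain

$$\mathrm E_{t-1}Y_t=\|v_t\|^2+2a_t^{\mathrm T}\Lambda v_t+O(t^{-1/2}h_t|v_t|),\qquad \mathrm E_{t-1}Y_t^2=O(|v_t|^2). \tag{18}$$

By dominated convergence, $b_t\to2\mathrm E\varepsilon=0$. The increments of $D_t$ therefore have conditional means tending to $\kappa_\gamma$ and conditional variances $O(\sqrt t)$. Chow's strong law gives $D_n/n\to\kappa_\gamma$.

From now on let $\gamma\supsetneq\gamma^*$, so that $h_t\to0$.

*Step 2: comparison with a random walk.* Let $\eta_t$ be the operator norm of $G_t/t-\Lambda$. Lemma 5(a) and the law of the iterated logarithm give

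$$\sum_{t\le n}\eta_t^2=O(\log n),\qquad n\eta_n^2=O(\log\log n). \tag{19}$$

The normal equations of the two models imply $u^{\mathrm T}G_{t-1}v_t=0$ for $u\in\mathbb R^{\gamma^*}$. Hence

$$|u^{\mathrm T}\Lambda v_t|\le\eta_{t-1}|u||v_t|\qquad\text{for all }u\in\mathbb R^{\gamma^*}. \tag{20}$$

With respect to the inner product defined by $\Lambda$, let $u_1,\dots,u_k$ be an orthonormal basis of the orthogonal complement of $\mathbb R^{\gamma^*}$ in $\mathbb R^\gamma$. Put $x_t=(z_tu_1,\dots,z_tu_k)$ and $W_t=\sum_{s\le t}x_s\varepsilon_s$. The normal equations also give $u_i^{\mathrm T}G_{t-1}(a_t+v_t)=W_{t-1,i}$. Since $u_i^{\mathrm T}\Lambda a_t=0$,

$$u_i^{\mathrm T}\Lambda v_t=\frac{W_{t-1,i}}{t-1}+O(\eta_{t-1}h_t),\qquad\|v_t\|=\frac{|W_{t-1}|}{t-1}+o(\eta_{t-1}), \tag{21}$$

where the second formula also uses (20).

Let $B_n$ be as in Lemma 5 for this walk. By (19) and (21), $\sqrt{A_n}=\sqrt{B_n}+o(\sqrt{\log n})$. The steps are centered and not identically zero, so Lemma 5(c) applies. Thus $A_n\sim B_n$ and, eventually,

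$$A_n\ge c\log n,\qquad V(n)\le CA_n/\log A_n . \tag{22}$$

*Step 3: the sum of the $Y_t$.* By (18) and (20),

$$\mathrm E_{t-1}Y_t=\|v_t\|^2+o\big((\eta_{t-1}+t^{-1/2})|v_t|\big).$$

By the Cauchy–Schwarz inequality, (19) and (22), the errors sum to $o(\sqrt{A_n\log n})=o(A_n)$. Chow's strong law and (18) now give $\sum_{t\le n}Y_t=(1+o(1))A_n$.

It remains to show that $\sum_{t\le n}\zeta_tv_t=o(A_n)$. The variance bound from (22) narrowly fails to prove this, because $\int^\infty dA/(A\log A)$ diverges. We therefore treat separately the times that follow an unusually large value of $W$.

*Step 4: times following a large value.* Let $\tau_1$ be the first $t\ge m+2$ with $|W_t|^2>tB_t^{3/2}$, and let $\tau_{i+1}$ be the first such $t\ge2\tau_i$. The set $\mathcal R=\bigcup_i(\tau_i,2\tau_i]$ is predictable.

Call $i$ a success if $\tau_i=\infty$ or $B_{2\tau_i}\ge2^{-11}B_{\tau_i}^{3/2}$. This is decided by time $\tau_{i+1}$. By Lemma 5(b), it has conditional probability at least $1/32$ given $\mathcal F_{\tau_i}$. Hence the successes have lower density at least $1/32$ almost surely.

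Suppose that all $\tau_i$ are finite. The sequence $\log B_{\tau_i}$ is nondecreasing and unbounded, and each sufficiently late success multiplies it by at least $1.4$. It therefore grows at least geometrically, and $1/\log B_{\tau_i}$ is summable for large $i$. By (22), for large $i$,

$$\sum_{\tau_i<t\le2\tau_i}\frac{V(t)|v_t|^2}{A_t^2}\le CV(\tau_i)\sum_{t>\tau_i}\frac{A_t-A_{t-1}}{A_t^2}\le\frac{CV(\tau_i)}{A_{\tau_i}}\le\frac C{\log B_{\tau_i}} .$$

Thus $\sum_{t\in\mathcal R}V(t)|v_t|^2/(1+A_t)^2<\infty$. This is also true if some $\tau_i$ is infinite, since $\mathcal R$ is then finite. By (17) and Chow's strong law,

$$\sum_{t\le n,\ t\in\mathcal R}\zeta_tv_t=o(A_n).$$

*Step 5: the other times.* For large $t\notin\mathcal R$, we have $|W_{t-1}|^2\le(t-1)B_{t-1}^{3/2}$. By (19), (21) and (22), there is a non-random $K$ such that, almost surely, all large $t\notin\mathcal R$ satisfy

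$$t|v_t|^2\le KA_t^{3/2}\qquad\text{and}\qquad V(t)\le KA_t/\log A_t . \tag{23}$$

For $j\ge1$, let $M_n^{(j)}$ be the sum of $\zeta_tv_t$ over those $t\le n$ outside $\mathcal R$ that satisfy (23) and $2^j\le A_t<2^{j+1}$. These conditions are predictable, so $M^{(j)}$ is a martingale.

Over the selected times, $\sum|v_t|^2\le C2^j$. By (17) and (23), the conditional variances sum to at most $C4^j/j$, and the conditional fourth moments sum to at most $C2^{7j/2}$. The Burkholder–Rosenthal inequality gives

$$\mathrm E\sup_n\big|2^{-j}M_n^{(j)}\big|^4\le C(j^{-2}+2^{-j/2}).$$

The right side is summable, so $\sup_n|M_n^{(j)}|=o(2^j)$ almost surely. Summing over $j\le\log_2A_n$ shows that the times outside $\mathcal R$ also contribute $o(A_n)$. □

The last lemma is due to Kesten (1971). We include a short proof based on the truncated mean, as used by Erickson (1973).

**Lemma 7.** *If* $X_t\ge1$ *are i.i.d. with infinite mean and partial sums* $S_n$*, then* $\limsup X_n/S_{n-1}=\infty$ *almost surely.*

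*Proof.* Fix $K>0$ and let $\phi(s)=\Pr[X_1>Ks]/\mathrm E\min\{X_1,Ks\}$. This function is nonincreasing, and $K\phi$ is the derivative of $\log\mathrm E\min\{X_1,Ks\}$ almost everywhere. Hence

$$\sum_{n\ge2}\phi(S_{n-1})X_n\ge\int_{S_1}^\infty\phi=\infty.$$

Consider the event that $X_n\le KS_{n-1}$ for all large $n$. On it, the nonnegative series $\sum\phi(S_{n-1})\min\{X_n,KS_{n-1}\}$ diverges. Almost surely, so does the series of its conditional means, which is $\sum\Pr[X_n>KS_{n-1}\mid X_1,\dots,X_{n-1}]$. The conditional Borel–Cantelli lemma then gives $X_n>KS_{n-1}$ infinitely often. The event is therefore null. □

*Proof of Theorem 2.* **Sufficiency.** The intercept absorbs the mean, so assume $\mathrm E\varepsilon=0$. Under (10), $\mu$ is the first row of $\Lambda$ and $1\in\gamma^*$. For $\gamma\supsetneq\gamma^*$, (20) therefore gives $|\mu v_t|\le\eta_{t-1}|v_t|$. Since $b_t\to0$, the sum in (16) is $o(\sqrt{A_n\log n})=o(A_n)$. All the positive claims now follow from Lemma 6.

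**Necessity.** Suppose that the hybrid is strongly consistent for every $\beta$ and that $\mathrm E|\varepsilon|=\infty$. Let $x_t$ be the second covariate, standardized to mean zero and variance one. On a single probability space, consider the responses $y_t=\theta x_t+\varepsilon_t$ for $\theta\in\mathbb R$. With bars denoting sample means, put

$$r_t=\varepsilon_t-\bar\varepsilon_{t-1},\quad f_t=x_t-\bar x_{t-1},\quad W_t=\sum_{s\le t}x_s\varepsilon_s,\quad\widehat\theta_t=\frac{W_t-t\bar x_t\bar\varepsilon_t}{\sum_{s\le t}(x_s-\bar x_t)^2}.$$

The last denominator is $t(1+o(1))$, and we set $\widehat\theta_t=0$ while it vanishes. For large $t$, the prediction errors of $\{1\}$ and $\{1,2\}$ are $r_t+\theta f_t$ and $r_t-\widehat\theta_{t-1}f_t$, respectively. Define

$$\Delta_t=\rho_t(r_t-\widehat\theta_{t-1}f_t)-\rho_t(r_t),\qquad L_n=\sum_{t=m+2}^n\Delta_t .$$

Strong consistency at $\theta=0$ gives $L_n\ge-O(1)$. Averaging the inequalities given by strong consistency at $\theta$ and $-\theta$, for $\theta\neq0$, yields

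$$L_n\le\sum_{t=m+2}^n\Big(\frac{\rho_t(r_t+\theta f_t)+\rho_t(r_t-\theta f_t)}2-\rho_t(r_t)\Big)+O(1)\le2\theta^2\sum_{t=m+2}^nf_t^2+O(1).$$

The last sum is $n(1+o(1))$. Letting $\theta\to0$ along a sequence, we obtain

$$L_n=o(n)\quad\text{almost surely}. \tag{24}$$

We contradict (24) in two cases. In each, $n=n_k\ge k$ is a stopping time determined by the noise alone, and hence independent of the design. Limits are taken as $k\to\infty$.

*Case 1:* $\mathrm E|\varepsilon|^{2/3}=\infty$. Apply Lemma 7 to $X_t=1+|\varepsilon_t|^{2/3}$, and note that $S_{n-1}^{3/2}\ge(n-1)^{3/2}+\sum_{t<n}|\varepsilon_t|$. Almost surely, there is a first $n\ge k$ with

$$|\varepsilon_n|\ge k\Big(n^{3/2}+\sum_{t<n}|\varepsilon_t|\Big).$$

Put $R=\varepsilon_n/n$. Then $R^2/n\to\infty$ and $\bar\varepsilon_n/R\to1$. Given the noise, $|W_{n-1}|$ has mean at most $|\varepsilon_n|/k$, so $\widehat\theta_n/R=x_n+o_P(1)$. The variable $\varepsilon_{n+1}$ has the law of $\varepsilon$. Consequently,

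$$r_{n+1}/R=-1+o_P(1),\qquad(r_{n+1}-\widehat\theta_nf_{n+1})/R=-(1+x_nx_{n+1})+o_P(1).$$

Choose $\delta>0$ with $\Pr[x_1x_2>\delta]>0$. By (6), we have $\Delta_{n+1}\ge n\lambda^2\log(1+\delta)$ with probability bounded away from zero. This contradicts (24).

*Case 2:* $\mathrm E|\varepsilon|^{2/3}<\infty$. The Marcinkiewicz–Zygmund law gives $\sum_{s\le t}(1+|x_s|)|\varepsilon_s|=o(t^{3/2})$. Thus $\bar\varepsilon_t$ and $\widehat\theta_t$ are both $o(\sqrt t)$. Write

$$\Delta_t=-\rho_t'(r_t)\widehat\theta_{t-1}f_t+\widehat\theta_{t-1}^2\,f_t^2\int_0^1(1-s)\rho_t''(r_t-s\widehat\theta_{t-1}f_t)\,ds .$$

Given the past, $x_t$ is centered and independent of $r_t$. The first term therefore has conditional mean at most $C\sqrt t\,|\bar x_{t-1}\widehat\theta_{t-1}|$ in absolute value. By (12) and dominated convergence, the conditional mean of the factor multiplying $\widehat\theta_{t-1}^2$ tends to one. Also $|\Delta_t|\le C\sqrt t\,|\widehat\theta_{t-1}f_t|$. Hence, eventually,

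$$\mathrm E_{t-1}\Delta_t\ge\tfrac12\widehat\theta_{t-1}^2-Ct\bar x_{t-1}^2,\qquad \mathrm E_{t-1}\Delta_t^2\le C_1t\,\widehat\theta_{t-1}^2 .$$

Since $\mathrm E|\varepsilon|=\infty$, there is almost surely a first $n\ge k$ with $|\varepsilon_n|\ge kn$. Put $T=\sum_{n\le t<2n}\widehat\theta_t^2$, and note that $\mathrm E\sum_{n\le t<2n}\bar x_t^2\le1$. Conditionally on $\mathcal F_n$, apply the Dubins–Savage inequality to $\mathrm E_{t-1}\Delta_t-\Delta_t$ for $t>n$, with $a=Kn$ and $b=1/(8C_1n)$. As $K$ may be arbitrarily large,

$$L_{2n}-L_n\ge T/4-O_P(n).$$

The formula for $\widehat\theta_t$ gives $T\ge c(B_{2n}-B_n)-o_P(n)$, with $B$ as in Lemma 5.

The variable $x_n$ has a fixed non-degenerate law and is independent of $(W_{n-1},\varepsilon_n)$. Hence $\Pr[|W_n|\ge c|\varepsilon_n|]\ge c$. By Lemma 5(b), $B_{2n}-B_n\ge ck^2n$ with probability bounded away from zero. Thus $(L_{2n}-L_n)/n$ does not tend to zero in probability, which contradicts (24). □

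*Proof of Theorem 3.* Again assume $\mathrm E\varepsilon=0$. For $\gamma\supseteq\gamma^*$ and large $t$, we have $d_{t,\gamma}\le C|z_t|^2/t$ and $e_{t,\gamma}^2\le2\varepsilon_t^2+|z_t|^2$. Hence, eventually,

$$\sum_{t\le n}d_{t,\gamma}e_{t,\gamma}^2\le C\sum_{t\le n}\frac{|z_t|^2\varepsilon_t^2}t+C\log n . \tag{25}$$

*(a)* Let $\gamma$ consist of $\gamma^*$ and one more index. Take $x_t$ and $W_t$ from Step 2 of Lemma 6. Here $x_t$ is scalar, with mean zero and variance one. We have $\mathrm{RSS}_n(\gamma^*)-\mathrm{RSS}_n(\gamma)=v_{n+1}^{\mathrm T}G_nv_{n+1}$. By (13), (19), (21) and (25), eventually,

$$P_n(\gamma)\le C\sum_{t\le n}\frac{|z_t|^2\varepsilon_t^2}t+C\log n-\frac{W_n^2}{4n}. \tag{26}$$

We select sample sizes by the classical device of Pólya peaks. Fix $r\in(p,2)$, and note that $p>1$. For $i\ge0$, let $\pi_i=\Pr[2^i\le|\varepsilon|<2^{i+1}]$. Then $2^i\pi_i\to0$, while $2^{ri}\pi_i$ is unbounded. For $T\ge1$, let $j$ maximize $\pi_i\min\{2^{ri},T2^i\}$ over $i$. As $T\to\infty$, we have $j\to\infty$ and $2^{rj}\pi_j\to\infty$. Maximality gives

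$$\pi_i\le\pi_j\big(2^{r(j-i)}+2^{j-i}\big)\qquad\text{for all }i .$$

Put $y=2^j$ and $n=\lceil1/\pi_j\rceil$. Then $y^r/n\to\infty$, so $\log n=o(y^2/n)$. For large $T$, summing over $i$ yields

$$V(s)\le C\big(y^rs^{1-r/2}+ys^{1/2}\big)/n\qquad\text{for all }s>0.$$

Let $Q=\sum_{t\le n}\varepsilon_t^2/t$. For $K\ge1$,

$$\mathrm E\min\{Q,Ky^2/n\}\le\sum_{t\le n}\frac{V(Ky^2t/n)}t\le C\sqrt K\,y^2/n ,$$

and so $\Pr[Q\ge Ky^2/n]\le C/\sqrt K$. Now condition on the noise and apply the inequalities of Markov and Chebyshev. This gives a constant $K_1$ such that, for every fixed $S\subseteq\{1,\dots,n\}$, with probability at least $3/4$,

$$\sum_{t\in S}|z_t|^2\varepsilon_t^2/t\le K_1y^2/n\qquad\text{and}\qquad\Big|\sum_{t\in S}x_t\varepsilon_t\Big|\le K_1y . \tag{27}$$

Call $t\in(n/2,n]$ *marked* if $y\le|\varepsilon_t|<2y$, $x_t\varepsilon_t\ge c_1y$ and $|z_t|\le C_2$. Since $x_t$ takes both signs, the constants can be chosen so that the marking probability lies in $[c\pi_j,\pi_j]$.

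Fix an integer $\ell$ and a set $J$ of $\ell$ indices in $(n/2,n]$, and let $S=\{1,\dots,n\}\setminus J$. For large $T$, no index of $S$ is marked with probability at least $1/2$. With probability at least $1/4$, this and (27) both hold. Independently, all of $J$ is marked with probability at least $(c\pi_j)^\ell$. The resulting events are disjoint for different $J$, so their union has probability at least

$$\frac14\binom{\lfloor n/2\rfloor}{\ell}(c\pi_j)^\ell,$$

which stays bounded away from zero as $T\to\infty$. On this union, for $\ell>K_1/c_1$, the right side of (26) is at most

$$\frac{y^2}n\Big(C(K_1+8C_2^2\ell)+o(1)-\frac{(c_1\ell-K_1)^2}4\Big).$$

This is negative if $\ell$ was chosen large enough. Hence $\limsup_n\Pr[P_n(\gamma)<0]>0$. The statement about agreement follows from Theorem 2.

*(b)* Let $S_n(\gamma)$ denote the sum of squares inside the logarithm in (3) or (4). Since $|\varepsilon_t|\le t$ eventually, the strong law for $|z_t|^2|\varepsilon_t|$ shows that (25) is $O(n)$. The estimates converge, so $\mathrm{RSS}_n(\{1\})-\mathrm{RSS}_n(\gamma^*)=O(n)$. For SNLS,

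$$S_n(\gamma)=\mathrm{RSS}_n(\gamma)-\sum_{t\le n}d_{t,\gamma}(1-d_{t,\gamma})e_{t,\gamma}^2+O(1).$$

For both criteria, therefore, $S_n(\{1\})\le S_n(\gamma^*)+O(n)$. Also $\log\det G_{n,\gamma}=|\gamma|\log n+O(1)$. The score of $\{1\}$ minus that of $\gamma^*$ is thus at most

$$O\big(n^2/S_n(\gamma^*)\big)-\log n+O(1).$$

The moment assumption gives $\sum_n\Pr[|\varepsilon|>Kn/\sqrt{\log n}]=\infty$ for every $K$. Almost surely, $\varepsilon_n^2\log n/n^2\to\infty$ along a subsequence. Since $|z_n|^2=o(n)$, along that subsequence

$$S_n(\gamma^*)\ge(1-d_{n,\gamma^*})^2e_{n,\gamma^*}^2\sim\varepsilon_n^2 ,$$

and the score difference is eventually negative. □

*Proof of Theorem 4.* Choose $\alpha\in(\max\{p,1\},2)$, and let $\varepsilon$ be centered, $\alpha$-stable and totally skewed to the right. Its right tail is asymptotic to $cx^{-\alpha}$, and its negative part has all moments. Let $z_t=(\omega_t,1)$, where the $\omega_t$ are independent fair signs, independent of the noise. Take $\beta=(1,0)^{\mathrm T}$, $\gamma^*=\{1\}$ and $\gamma=\{1,2\}$. Then $\Lambda$ is the identity and $\mu=(0,1)$.

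Put $\delta=1/\alpha+(1-\alpha)/2$. Since $(\alpha-1)(2-\alpha)>0$, we have $\delta>2/\alpha-1$. Choose $r\in(1,\alpha)$ with $2/r-1<\delta$. The Marcinkiewicz–Zygmund law gives $h_t=o(t^{1/r-1})$, so $\sum_{t\le n}h_t^2=o(n^\delta)$. By (21), $\mu v_t=\bar\varepsilon_{t-1}+O(\eta_{t-1}^2+h_t^2)$. Thus (16) and (19) give, for any fixed $t_0\ge m+2$,

$$D_n=-\sum_{t=t_0}^nb_t\bar\varepsilon_{t-1}+o(n^\delta).$$

If $t_0$ is large enough, then for $t\ge t_0$,

$$-b_t=2\Big(1+\frac1{\nu_t}\Big)\mathrm E\frac{\varepsilon^3}{\nu_t\lambda^2+\varepsilon^2}\ge ct^{(1-\alpha)/2}.$$

The leading term of $D_n$ is therefore a combination of the $\varepsilon_s$ with nonnegative deterministic coefficients. For large $n$, the coefficients with $s\le n/2$ are at least $cn^{(1-\alpha)/2}$. By stability, this term has the law of $s_n\varepsilon$ for some $s_n\ge cn^\delta$. Hence $\Pr[D_n<0]\to\Pr[\varepsilon<0]>0$.

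By dominated convergence, there is a set of designs of positive probability on which the conditional probability of $D_n<0$ does not tend to zero. Almost every design satisfies (7), so we may fix one with both properties. □
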